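\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}

\title{Back-Propagation Attains the Optimal Approximation Order of Two-Layer Neural Networks with Smooth Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network with $N$ smooth units can approximate a function of $d$ variables with $r$ derivatives to within $O(N^{-r/d})$. The known networks of this accuracy are constructed by hand or have a frozen hidden layer. We prove that plain gradient descent on all parameters attains this order in polynomially many steps, with no logarithmic loss, for every $d$ and every $r>1/2$. A lower bound of the same order holds. The initialization and the learning rate depend on neither the target nor its smoothness. The logistic, tanh, softplus, SiLU and GELU activations are all covered. Independent random initialization loses only a power of $\log N$. For logistic and tanh units we obtain two further results. Training on noisy samples is minimax optimal up to logarithms. With all parameters initialized uniformly in $[-1,1]$, polynomials are learned to accuracy $\exp(-N^c)$. The common principle is that the length of the training path grows only logarithmically with the number of steps.
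\end{abstract}

\section{Introduction}
Approximation theory describes the best networks of a given size, whereas practice uses the networks that back-propagation returns. Huang (2025) takes this gap as the central problem for two-layer networks with smooth activation functions. That paper constructs \emph{local} solutions, which realize a polynomial, and \emph{global} solutions, whose steep units act as the knots of a spline. The evidence that training finds such solutions is experimental. Here we prove training theorems for both regimes, and in the global regime we determine the exact order of the error.

\subsection{Problem Description}
Let $\Omega=[0,1]^d$ and $\tx=(x,1)$. A network with $N$ units is
\begin{equation}
F_\theta(x)=\sum_{i=1}^N a_i\sigma(v_i\cdot\tx),\qquad v_i=(w_i,b_i)\in\R^{d+1},\qquad \theta=(a,v).
\end{equation}
The training data are a random pair $(X,Y)\in\Omega\times\R$, and $\mu$ is the law of $X$. A finite data set corresponds to an empirical law. Back-propagation is the iteration
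\begin{equation}\label{gd}
\theta^{t+1}=\theta^t-\eta\nabla L(\theta^t),\qquad L(\theta)=\tfrac12\,\mathbb{E}\,(F_\theta(X)-Y)^2 .
\end{equation}
Both layers use the same learning rate, and there is no penalty, projection or output scaling. As in Huang (2025), $F_{\theta^T}$ is called a \emph{training solution}. We say that the target is $f$ if $Y=f(X)$.

The question is whether training solutions are as accurate as the networks of approximation theory with the same number of units. Our main result answers it. Let $\mu$ be Lebesgue measure. For each large $N$ there is an initialization such that, for every $r>1/2$ and a number of steps $T=T(N,r)$ polynomial in $N$,
\begin{equation}\label{main}
cN^{-r/d}\le\sup_{\|f\|_{H^r(\Omega)}\le1}\|F_{\theta^T}-f\|_{L^2(\Omega)}\le CN^{-r/d}.
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm. The Sobolev space $H^r(\Omega)$ and the H\"older space $C^r(\Omega)$ are defined by restriction from $\R^d$. Constants $c,C$ may depend on $d$, $\sigma$, $r$ and the other fixed quantities of a statement, but not on $N$. All statements are for $N$ sufficiently large in terms of those quantities.

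\subsection{Main Background}
Mhaskar (1996) constructed networks with error $O(N^{-r/d})$; see also Petrushev (1998). This order is optimal for continuous parameter selection (DeVore, Howard and Micchelli, 1989). For logistic units it is optimal up to a logarithm for arbitrary selection (Maiorov and Meir, 2000). Recently Fu and Wang (2026), Li, Mao and Xu (2026), and Bi and Deng (2026) obtained optimal Sobolev rates with prescribed or random hidden parameters that are then kept fixed.

For gradient-trained networks, the closest results are those of Gentile and Welper (2024) and Welper (2024). They hold in a restricted range of smoothness and have exponents smaller than $r/d$. They rest on the neural tangent kernel (Jacot, Gabriel and Hongler, 2018; Chizat, Oyallon and Bach, 2019), and extra units are spent on keeping that kernel nearly constant. Statistical rates for trained sigmoidal networks were proved by Braun et al.\ (2024) under a Fourier decay condition, and by Kohler (2025) for deep, heavily over-parametrized networks. We know of no earlier proof that iteration \eqref{gd} attains the exponent $r/d$.

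\subsection{Organization of the Paper}
\textbf{Section 2} bounds the length of the training path (theorem 1). It deduces that training matches any approximation that is stable under movement of the hidden parameters (theorem 2).

\textbf{Section 3} treats local approximation. From the initialization used in Huang's experiments, $\operatorname{polylog}(1/\varepsilon)$ units learn a polynomial to accuracy $\varepsilon$ (theorem 3).

\textbf{Section 4} treats global approximation and proves \eqref{main} (theorems 4 and 5).

\textbf{Section 5} covers uniform random initialization with arbitrary input distributions (theorem 6) and noisy samples (theorem 7). \textbf{Section 6} summarizes the mechanism, and \textbf{Section 7} states what remains open.

\section{General Training Framework}
\subsection{Preliminaries}
\begin{dfn}[Admissible activation]
A function $\sigma\in C^\infty(\R)$ is admissible if, for $k=1$ or $k=2$, the derivative $\kappa=\sigma^{(k)}$ is a Schwartz function with $\int\kappa\ne0$.
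\end{dfn}

The logistic, tanh and error functions have $k=1$. Softplus, SiLU and GELU have $k=2$. We always assume that $\sigma$ is admissible. Then $\sigma'$ and $\sigma''$ are bounded, and $|\sigma(u)|\le C(1+|u|)^{k-1}$. The learning rate is
\begin{equation}
\eta=\eta_0/\Lambda,\qquad \Lambda=\sum_{i=1}^N(1+|v_i^0|)^{2k-2},
\end{equation}
where $\eta_0=\eta_0(\sigma,d)\in(0,1]$ is small enough for the next lemma. For sigmoidal units, $\Lambda=N$.

\begin{lem}
Suppose that $\max_i|a_i^0|\le1$ and $L(\theta^0)\le\Lambda^{3/2}$. If $|\theta^t-\theta^0|\le\Lambda^{1/4}$, then
\begin{equation}\label{descent}
L(\theta^{t+1})\le L(\theta^t)-\tfrac{\eta}{2}|\nabla L(\theta^t)|^2 .
\end{equation}
\end{lem}
\begin{proof}
On the ball $|\theta-\theta^0|\le2\Lambda^{1/4}$ we have $\max_i|a_i|\le3\Lambda^{1/4}$ and $|a|^2+\sum_i\sigma(v_i\cdot\tx)^2\le C\Lambda$. Hence $|\nabla_\theta F_\theta(x)|\le C\Lambda^{1/2}$, and consequently $L^{1/2}\le C\Lambda^{3/4}$ on this ball. The Hessian of $F_\theta(x)$ is block diagonal, with norm at most $C\Lambda^{1/4}$. It follows that $|\nabla L|\le C\Lambda^{5/4}$ and $\|\nabla^2L\|\le C\Lambda$. For small $\eta_0$ the step stays in the ball, and Taylor's formula gives \eqref{descent}.
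\end{proof}

\begin{lem}
Let $f,\phi_1,\dots,\phi_N$ belong to a real Hilbert space. Suppose that, for every $e$ in the space,
\[
|\langle e,f\rangle|\le B\Big(\sum_i\langle e,\phi_i\rangle^2\Big)^{1/2}+\delta\|e\|.
\]
Then $\|f-\sum_ia_i^*\phi_i\|\le\delta$ for some $a^*$ with $|a^*|\le B$.
\end{lem}
\begin{proof}
The set $\{\sum_ia_i\phi_i+u:|a|\le B,\ \|u\|\le\delta\}$ is closed and convex, and the right side above is its support function. By the separation theorem it contains $f$.
\end{proof}

\subsection{Length of the Training Path}
\begin{thm}[Logarithmic path length]
Let $\mathcal L=L-L_*$ for a constant $L_*$. Fix an orthogonal projection $P$ of parameter space, a point $\bar\theta$, numbers $B,\varepsilon\ge0$ and an integer $\tau\ge1$. Suppose that $\mathcal L(\theta^\tau)\ge0$, and that for every $t<\tau$ both \eqref{descent} and
\begin{equation}\label{aim}
\langle\nabla L(\theta^t),P(\theta^t-\bar\theta)\rangle\ge\mathcal L(\theta^t)-\varepsilon-B|\nabla L(\theta^t)|
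\end{equation}
hold. Put $H_\tau=1+\log\tau$ and $E=|P(\theta^0-\bar\theta)|^2+2\eta\mathcal L(\theta^0)+2\eta\tau\varepsilon$. Then
\begin{equation}\label{length}
\ell:=\sum_{t<\tau}|\theta^{t+1}-\theta^t|\le\sqrt{H_\tau E}+2BH_\tau,
\qquad
\mathcal L(\theta^\tau)\le\frac{E+3B^2H_\tau}{\eta\tau}.
\end{equation}
\end{thm}
\begin{proof}
Write $\mathcal L_t=\mathcal L(\theta^t)$, $s_t=\eta|\nabla L(\theta^t)|$ and $S=\eta\sum_{t<\tau}\mathcal L_t$. By \eqref{descent}, $s_t^2\le2\eta(\mathcal L_t-\mathcal L_{t+1})$. By \eqref{aim},
\[
|P(\theta^{t+1}-\bar\theta)|^2\le|P(\theta^t-\bar\theta)|^2-2\eta\mathcal L_t+2\eta\varepsilon+2Bs_t+s_t^2 .
\]
Summing over $t<\tau$ bounds the accumulated loss by the length:
\begin{equation}\label{S}
2S\le E+2B\ell .
\end{equation}
Conversely, the Cauchy--Schwarz inequality and summation by parts give
\[
\ell^2\le\Big(\sum_{t<\tau}\frac1{t+1}\Big)\sum_{t<\tau}(t+1)s_t^2
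\le2\eta H_\tau\sum_{t<\tau}(t+1)(\mathcal L_t-\mathcal L_{t+1})\le2H_\tau S .
\]
Thus $\ell^2\le H_\tau E+2BH_\tau\ell$, which gives the first inequality of \eqref{length}. Substituting it into \eqref{S} yields $S\le E+3B^2H_\tau$. Finally $\eta\tau\mathcal L_\tau\le S$, because the loss is nonincreasing.
\end{proof}

\subsection{From Approximation to Training}
\begin{thm}[Transfer principle]
Fix $q\ge1$. There is a constant $C_1$ with the following property. Suppose that
\[
\mathbb{E}Y^2\le q,\quad \Lambda\le N^q,\quad N^{-q}\le\delta\le1,\quad N^{-1/2}\le\alpha\le1,\quad |a^0|\le\alpha,
\]
and put $D=C_1\alpha\sqrt{\log N}$. Suppose also that a constant $L_*$ satisfies these two conditions.
\begin{itemize}
\item[(a)] $L(\theta)\ge L_*$ whenever $|\theta-\theta^0|\le2D$.
\item[(b)] For each $v$ with $|v-v^0|\le D$ there is $a^*$ with $|a^*|\le\alpha/\sqrt{\log N}$ and $L(a^*,v)\le L_*+\delta^2$.
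\end{itemize}
Then, for $T=\lceil\alpha^2/(\eta\delta^2)\rceil$, we have $|\theta^T-\theta^0|\le D$ and $L(\theta^T)\le L_*+C\delta^2$.
\end{thm}
\begin{proof}
We have $|F_{\theta^0}|\le C\alpha\Lambda^{1/2}$, so $L(\theta^0)\le C\alpha^2\Lambda\le\Lambda^{3/2}$. Condition (b) gives $L_*\ge-1$. Hence $\eta L(\theta^0)$ and $\eta\mathcal L(\theta^0)$ are at most $C\alpha^2$.

Let $\tau\le T$, and assume inductively that $|\theta^t-\theta^0|\le D$ for $t<\tau$. Lemma 1 gives \eqref{descent} for these $t$. Each of these steps therefore has length at most $(2\eta L(\theta^0))^{1/2}\le D$, so $\mathcal L(\theta^\tau)\ge0$ by (a).

Put $B=\alpha/\sqrt{\log N}$. For $t<\tau$, take the vector $a^*$ that (b) provides for $v^t$. Since $L$ is convex in $a$,
\[
\langle\nabla_aL(\theta^t),a^t\rangle\ge L(\theta^t)-L(a^*,v^t)+\langle\nabla_aL(\theta^t),a^*\rangle
\ge\mathcal L(\theta^t)-\delta^2-B|\nabla L(\theta^t)|.
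\]
This is \eqref{aim} with $P(a,v)=(a,0)$, $\bar\theta=0$ and $\varepsilon=\delta^2$. Here $E\le C\alpha^2$ and $H_\tau\le C\log N$. Theorem 1 gives $\ell\le C\alpha\sqrt{\log N}$, with a constant that does not depend on $C_1$. Taking $C_1$ to be that constant closes the induction. For $\tau=T$, the second inequality of \eqref{length} gives $\mathcal L(\theta^T)\le C\delta^2$.
\end{proof}

\subsection{Related Work}
Convexity in the output weights was used by Daniely (2017), Yehudai and Shamir (2019), and Kohler (2025). Ji and Telgarsky (2020) used a related comparison to obtain polylogarithmic width for classification with a margin. Those arguments compare the iterates with one fixed parameter vector. In theorem 2 the vector $a^*$ may change arbitrarily at every step, so the movement of the hidden layer need not be small relative to the final error. Logarithmic path-length bounds for convex quadratics appear in Gupta, Balakrishnan and Ramdas (2021).

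\section{Local Approximation}
Put $Q=[-1,1]^{d+1}$. The case $\alpha=1$ of the next theorem is the initialization used in the experiments of Huang (2025).

\begin{thm}[Training of local solutions]
Let $\sigma$ be logistic or tanh. Let the target $f$ be a fixed polynomial plus a fixed finite network with hidden parameters in $Q$. Draw all parameters independently, with $v_i^0$ uniform on $Q$ and $a_i^0$ uniform on $[-\alpha,\alpha]$, where $0\le\alpha\le1$. There is $\beta>0$ such that, with probability tending to one, for every $\mu$,
\begin{equation}
L(\theta^t)\le N^2/t\qquad\text{for all }1\le t\le\exp(N^\beta).
\end{equation}
\end{thm}
\begin{proof}
Let $q$ be the degree of the polynomial. Put
\[
K=\lfloor N^{2\beta}\rfloor,\qquad h=\frac1{6(d+1)K^2},\qquad Q_h=(1+h)Q.
\]
The exponents in $K^{O(1)}$ below depend only on $d$ and $q$, and $\beta$ is chosen small in terms of them.

\medskip\noindent\textbf{Part 1: the initialization.} With probability tending to one, two properties hold. First, every cube of side $h$ in $Q$ contains at least $m=cNh^{d+1}$ of the $v_i^0$. This follows from Chernoff's bound, applied to a partition into boxes with sides in $[h/4,h/2]$. Second, every polynomial $\varphi$ of degree at most $K$ satisfies
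\begin{equation}\label{signs}
\Big|\sum_ia_i^0\varphi(v_i^0)\Big|\le K^{O(1)}\sqrt N\,\sup_Q|\varphi|.
\end{equation}
To see this, take a basis $(\psi_j)$ of these polynomials that is orthonormal for the uniform law on $Q$. The variable $\sum_j(\sum_ia_i^0\psi_j(v_i^0))^2$ has mean at most $N(K+1)^{d+1}$. With probability at least $1-1/K$ it is at most $K$ times this bound, and Cauchy--Schwarz gives \eqref{signs}.

Since $\sigma$ is analytic, some polynomial $\pi$ of degree $K$ approximates it in $C^{q+2}([-2d-2,2d+2])$ to within $\varepsilon_K=C\exp(-cK)$. Applying \eqref{signs} to $\varphi(v)=\pi(v\cdot\tx)$ gives $\sup_\Omega|F_{\theta^0}|\le K^{O(1)}\sqrt N$. So $L(\theta^0)\le K^{O(1)}N\le N^{3/2}$.

\medskip\noindent\textbf{Part 2: inequality \eqref{aim}.} Call $\theta$ \emph{close} if $|\theta-\theta^0|\le N^{1/4}$ and $|(a_i,v_i)-(a_i^0,v_i^0)|\le h$ for all $i$. Fix a close $\theta$, and let $e=F_\theta-f\in L^2(\mu)$. Define
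\[
g(v)=\langle e,\sigma(v\cdot\tx)\rangle,\qquad g_K(v)=\langle e,\pi(v\cdot\tx)\rangle .
\]
Then $\partial L/\partial a_i=g(v_i)$ and $\|g-g_K\|_{C^{q+2}(Q_h)}\le C\varepsilon_K\|e\|$.

Take a point where $|g_K|$ attains its maximum on $Q_h$. At least $m$ of the $v_i$ lie within $3h$ of it in the maximum norm. By Markov's inequality for derivatives of polynomials, $|g_K|$ is at least half its maximum at each of them. At one of them, $|g(v_i)|\le|\nabla L|/\sqrt m$. This bounds $\sup_{Q_h}|g_K|$, and Markov's inequality then bounds the derivatives:
\begin{equation}\label{Gamma}
\Gamma:=\|g\|_{C^{q+2}(Q_h)}\le K^{O(1)}\big(N^{-1/2}|\nabla L(\theta)|+\varepsilon_K\|e\|\big).
\end{equation}

Choose $b\in[-1,1]$ with $\sigma^{(j)}(b)\ne0$ for all $j\le q$. Each monomial of degree at most $q$ is a fixed multiple of a $w$-derivative of $\sigma(w\cdot x+b)$ at $w=0$. Hence $|\langle e,f\rangle|\le C\Gamma$. By \eqref{signs},
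\[
|\langle e,F_{\theta^0}\rangle|=\Big|\sum_ia_i^0g(v_i^0)\Big|\le K^{O(1)}\big(\sqrt N\,\Gamma+N\varepsilon_K\|e\|\big).
\]
With $e$ held fixed, the function $\theta'\mapsto\langle e,F_{\theta'}\rangle=\sum_ia_i'g(v_i')$ has gradient $\nabla L(\theta)$ at $\theta$. Its Hessian is block diagonal, with norm at most $C\Gamma$ on the segment from $\theta$ to $\theta^0$. Taylor's formula gives
\[
\langle\nabla L(\theta),\theta-\theta^0\rangle\ge\|e\|^2+\langle e,f\rangle-\langle e,F_{\theta^0}\rangle-C\Gamma\sqrt N .
\]
By \eqref{Gamma}, the right side is at least $\|e\|^2-\delta\|e\|-B|\nabla L(\theta)|$, where $B=K^{O(1)}$ and $\delta=K^{O(1)}N\varepsilon_K$. Thus \eqref{aim} holds at every close point, with $P$ the identity, $\bar\theta=\theta^0$, $L_*=0$ and $\varepsilon=\delta^2/2$.

\medskip\noindent\textbf{Part 3: the iterates stay close.} Let $\tau\le\exp(N^\beta)$, so that $\tau\varepsilon_K$ is smaller than any power of $1/N$. Suppose that $\theta^t$ is close for $t<\tau$. Lemma 1 and theorem 1 apply, with $E\le K^{O(1)}$ and $H_\tau\le K$. They give
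\[
\ell\le K^{O(1)}\le N^{1/4},\qquad L(\theta^\tau)\le K^{O(1)}N/\tau\le N^2/\tau .
\]
In one step each unit moves by at most $C\eta\Gamma$. By \eqref{Gamma}, its total movement is at most
\[
K^{O(1)}\big(N^{-1/2}\ell+\eta\tau\varepsilon_K\sqrt{2L(\theta^0)}\big)\le h .
\]
So $\theta^\tau$ is close, which completes the induction.
\end{proof}

\begin{rmk}
Accuracy $\varepsilon$ thus requires only $\operatorname{polylog}(1/\varepsilon)$ units. The bounds for learning polynomials in Andoni et al.\ (2014) and Yehudai and Shamir (2019) use a power of $1/\varepsilon$. No separation of the data points is needed here, and no lower bound on a kernel eigenvalue.
\end{rmk}

\section{Global Approximation}
By theorem 2, it remains to solve an approximation problem. We need the optimal error, with small output weights, for \emph{every} hidden layer near the initial one.

\subsection{Preliminaries}
We describe units with slope about $\rho\ge1$ by points $z=(y,\zeta,s)$ of the box
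\[
Z_\rho=[-\rho,\rho]^{d-1}\times[-(d+2)\rho,(d+2)\rho]\times[1,2].
\]
For $1\le l\le d$, let $\omega_l(y)\in\R^d$ have $l$th entry $\rho$ and remaining entries $y$. Put
\begin{equation}
V_l(z)=(\omega_l(y),-\zeta)/s\in\R^{d+1}.
\end{equation}
The knot of this unit is the hyperplane $\omega_l(y)\cdot x=\zeta$. The map $V_l$ has Jacobian $\rho s^{-d-2}$ in absolute value. Its inverse is $(w,b)\mapsto(\rho/w_l)(w',-b,1)$, where $w_l$ here denotes the $l$th coordinate of $w$ and $w'$ the others. On the $1/4$-neighborhood of $V_l(Z_\rho)$, the derivative of the inverse is bounded in terms of $d$ alone.

\begin{dfn}[Dense hidden layer]
The vector $v^0$ is $(\rho,h,m)$-dense if, for every $l$ and every closed cube $I\subset Z_\rho$ of side $h$, at least $m$ of the $v_i^0$ lie in $V_l(I)$.
\end{dfn}

Write $|G|_p$ for the $L^2(Z_\rho)$ norm of the derivatives of order $p$ of $G$. The next lemma is a standard sampling inequality; compare Wendland and Rieger (2005).

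\begin{lem}
For each integer $p>(d+1)/2$ there is $h_*(p)\in(0,1/3]$ with the following property. Let $h\le h_*(p)$, and let every point of $Z_\rho$ be within $3h$ of a finite set $\mathcal X\subset Z_\rho$ in the maximum norm. Then, for smooth $G$,
\[
\|G\|_{L^2(Z_\rho)}\le C\Big(\sum_{z\in\mathcal X}G(z)^2\Big)^{1/2}+Ch^p|G|_p,\qquad C=C(p,d).
\]
\end{lem}
\begin{proof}
Partition $Z_\rho$ into boxes $I$ with sides in $[Ah,2Ah]$, where $A=1/h_*(p)$ is large. Every point of $I$ is within $6h$ of $\mathcal X\cap I$. By Markov's inequality, $\sup_I|\varphi|\le2\max_{\mathcal X\cap I}|\varphi|$ for polynomials $\varphi$ of degree less than $p$. The Bramble--Hilbert lemma and Sobolev embedding provide such a polynomial with
\[
\sup_I|G-\varphi|\le Ch^{p-(d+1)/2}|G|_{H^p(I)}.
\]
Therefore $\sup_I|G|\le2\max_{\mathcal X\cap I}|G|+Ch^{p-(d+1)/2}|G|_{H^p(I)}$. Square this, multiply by the volume of $I$, and sum over the boxes.
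\end{proof}

\subsection{Stable Representation at One Scale}
Let $\nu$ be a signed measure on $\Omega$, with total variation $\|\nu\|$ and Fourier transform $\hat\nu(\xi)=\int\exp(-i\xi\cdot x)\,d\nu$. Define
\[
g(v)=\int\sigma(v\cdot\tx)\,d\nu(x),\qquad G_l(z)=s^{k-1}g(V_l(z)).
\]
Fix $c_0\in(0,1]$ such that $|\hat\kappa|\ge|\hat\kappa(0)|/2$ on $[-2c_0,2c_0]$. The next lemma uses the Fourier slice computation that underlies ridgelet analysis (Cand\`es, 1999).

\begin{lem}
Fix $q>0$ and an integer $p\ge d+3$. With constants independent of $\rho$ and $\nu$,
\begin{equation}\label{inv}
\rho^d\int_{|\xi|_\infty\le c_0\rho}\frac{|\hat\nu(\xi)|^2}{(1+|\xi|)^{d+1}}\,d\xi
\le C\sum_l\|G_l\|_{L^2(Z_\rho)}^2+C\rho^{-2q}\|\nu\|^2,
\end{equation}
and
\begin{equation}\label{tv}
|G_l|_p\le C\rho^{d/2}\|\nu\|.
\end{equation}
If $d\nu=e\,dx$ with $e\in L^2(\Omega)$, then moreover
\begin{equation}\label{bessel}
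|G_l|_p\le C\rho^{-1/2}\|e\|_{L^2(\Omega)}.
\end{equation}
\end{lem}
\begin{proof}
Write $G=G_l$ and $\omega=\omega_l(y)$. We have
\[
(-\partial_\zeta)^kG=\int s^{-1}\kappa\big((\omega\cdot x-\zeta)/s\big)\,d\nu(x).
\]
The Fourier transform of this function in $\zeta\in\R$ is $\hat\nu(\lambda\omega)\hat\kappa(-s\lambda)$.

Let $\chi(\zeta)$ be a smooth cutoff that equals $1$ for $|\zeta|\le(d+1)\rho$, vanishes for $|\zeta|\ge(d+2)\rho$, and satisfies $|\chi^{(j)}|\le C\rho^{-j}$. Since $|\omega\cdot x|\le d\rho$ and $\kappa$ decays rapidly, $(1-\chi)\partial_\zeta^kG$ has $L^2(d\zeta)$ norm at most $C\rho^{-q-d}\|\nu\|$. For the remaining part,
\[
\chi\,\partial_\zeta^kG=\sum_{j=0}^k(-1)^{k-j}\binom kj\partial_\zeta^j\big(\chi^{(k-j)}G\big).
\]
For $|\lambda|\le c_0$ we have $|\lambda|^j\rho^{j-k}\le|\lambda|+1/\rho$. Plancherel's theorem therefore gives
\[
\int_{|\lambda|\le c_0}\frac{|\hat\nu(\lambda\omega)|^2}{(|\lambda|+1/\rho)^2}\,d\lambda
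\le C\int_{|\zeta|\le(d+2)\rho}G^2\,d\zeta+C\rho^{2-2q-2d}\|\nu\|^2 .
\]
Integrate over $y$ and $s$, and substitute $\xi=\lambda\omega_l(y)$. Then
\begin{equation}\label{jac}
d\xi=\rho|\lambda|^{d-1}d\lambda\,dy,\qquad |\lambda|=|\xi|_\infty/\rho,
\end{equation}
and $\xi$ ranges over the set $|\xi_l|=|\xi|_\infty\le c_0\rho$. Using $|\lambda|^{1-d}\ge(|\lambda|+1/\rho)^{1-d}$ and summing over $l$, we obtain \eqref{inv}.

Next put $\Phi(u,s)=s^{k-1}\sigma(u/s)$. Direct differentiation gives
\[
\partial_u^{k-j}\partial_s^j\Phi=s^{-1}(-u/s)^j\kappa(u/s)\qquad(0\le j\le k).
\]
Each of these functions has Fourier transform in $u$ of the form $\psi(s\lambda)$, with $\psi$ a Schwartz function. A further derivative in either $u$ or $s$ produces a factor $\lambda$. Thus every derivative $\Psi$ of order $p$ of $\Phi$ is bounded for $s\in[1,2]$, and has Fourier transform $\lambda^{p-k}\psi(s\lambda)$ for some Schwartz function $\psi$.

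Every derivative of order $p$ of $G$ has the form $\pm\int x^\gamma\Psi(\omega\cdot x-\zeta,s)\,d\nu$ for a monomial $x^\gamma$. Since $Z_\rho$ has volume $C\rho^d$, this proves \eqref{tv}. If $d\nu=e\,dx$, then for each $s$ the squared $L^2(dy\,d\zeta)$ norm of this derivative is at most
\[
C\iint|\widehat{x^\gamma e}(\lambda\omega)|^2|\lambda|^{2(p-k)}|\psi(-s\lambda)|^2\,d\lambda\,dy
\le\frac C\rho\int|\widehat{x^\gamma e}(\xi)|^2\,d\xi .
\]
Here we used \eqref{jac} and $2(p-k)\ge d-1$. This proves \eqref{bessel}.
\end{proof}

\begin{prp}
There is $c_1=c_1(d)>0$ with the following property. Fix $q>0$ and an integer $p\ge d+3$. Let $v^0$ be $(\rho,h,m)$-dense with $h\le h_*(p)$, and let $|v-v^0|\le c_1h\sqrt m$. If $u\in L^2(\R^d)$ has Fourier transform supported in $[-c_0\rho,c_0\rho]^d$, then
\begin{equation}\label{one}
\Big|\int u\,d\nu\Big|\le CW_\rho(u)\Big[\Big(\sum_ig(v_i)^2\Big)^{1/2}+h^p\sum_l|G_l|_p+\rho^{-q}\|\nu\|\Big],
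\end{equation}
where $W_\rho(u)=\rho^{-d/2}\|u\|_{H^{(d+1)/2}(\R^d)}$. Moreover, for $r>1/2$,
\begin{equation}\label{W}
W_\rho(u)\le C\rho^{1/2}\|u\|_{L^2},\qquad W_\rho(u)\le C\rho^{-\min(d/2,\;r-1/2)}\|u\|_{H^r}.
\end{equation}
\end{prp}
\begin{proof}
Fix $l$ and $z\in Z_\rho$. Choose a cube $I\subset Z_\rho$ of side $h$, at distance at least $h$ from the boundary, with all its points within $2h$ of $z$ in the maximum norm. At least $m$ units start in $V_l(I)$, so one of them satisfies $|v_i-v_i^0|\le c_1h$. For small $c_1$, the point $V_l^{-1}(v_i)$ lies in $Z_\rho$ and is within $3h$ of $z$.

Lemma 3 therefore applies to $G_l$ and the set of these points, at which $|G_l|\le2|g(v_i)|$. Insert the result in \eqref{inv}. Parseval's identity and Cauchy--Schwarz then give \eqref{one}. The bounds \eqref{W} follow from the support of $\hat u$.
\end{proof}

\subsection{Graded Initializations}
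Low frequencies of the target may have large amplitude, so they must be represented with high relative accuracy. They also occupy few degrees of freedom, so we can afford to sample them densely.

\begin{dfn}[Graded hidden layer]
Given a large $R$, put $\rho_j=32^{-j}R$, and let $J$ be the largest integer with $\rho_J\ge R^{1/2}$. The vector $v^0$ is $(R,m)$-graded if $|v_i^0|_\infty\le(d+2)R$ for all $i$, and $v^0$ is $(\rho_j,2^{-j},4^jm)$-dense for all $1\le j\le J$.
\end{dfn}

\begin{lem}
\emph{(a)} There is $c_2=c_2(d)>0$ such that an $(R,1)$-graded hidden layer with $N$ units exists for $R=c_2N^{1/d}$.

\emph{(b)} Let $R=(N/\log^2N)^{1/d}$ and $v_i^0=(d+2)R\,U_i^5\,\Xi_i$, where the $U_i$ are uniform on $[0,1]$, the $\Xi_i$ are uniform on $Q$, and all are independent. With probability at least $1-1/N$, the vector $v^0$ is $(R,\lceil\log^{3/2}N\rceil)$-graded.
\end{lem}
\begin{proof}
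Partition $Z_{\rho_j}$ into cells with sides in $[2^{-j}/4,2^{-j}/2]$. Every cube of side $2^{-j}$ in $Z_{\rho_j}$ contains a cell, and there are at most $C\rho_j^d2^{j(d+1)}$ cells.

For (a), place $4^j$ units anywhere in the image of each cell under each $V_l$. This uses at most $CR^d\sum_j2^{-j(4d-3)}\le N$ units when $c_2$ is small. Place the remaining units anywhere in the permitted range.

For (b), the event $U_i\in[2^{-j},2^{1-j}]$ has probability $2^{-j}$. On this event, $v_i^0$ has conditional density at least $c\rho_j^{-d-1}$ on $V_l(Z_{\rho_j})$. By the Jacobian of $V_l$, the expected number of units in the image of a cell is at least
\[
cN2^{-j}\rho_j^{-d}2^{-j(d+1)}=c\,2^{j(4d-2)}\log^2N\ge c\,4^j\log^2N .
\]
Chernoff's bound and a union bound over the $O(N)$ cells finish the proof.
\end{proof}

\subsection{The Optimal Order}
\begin{thm}[Optimal approximation by training]
Let $\sigma$ be admissible, let $r>1/2$, and let $\mu$ have a bounded density on $\Omega$. In each case below there is $T\le C\Lambda N^{2r/d}$ such that the stated bound holds for all targets with $\|f\|_{H^r(\Omega)}\le1$.
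\begin{itemize}
\item[\rm I.] If $v^0$ is $(c_2N^{1/d},1)$-graded and $|a^0|\le1/\log N$, then
\[
\|F_{\theta^T}-f\|_{L^2(\mu)}\le CN^{-r/d}.
\]
\item[\rm II.] If $v^0$ is drawn as in lemma 5(b) and $|a^0|\le1$, then with probability at least $1-1/N$,
\[
\|F_{\theta^T}-f\|_{L^2(\mu)}\le C(N/\log^2N)^{-r/d}.
\]
\end{itemize}
\end{thm}
\begin{proof}
In both cases we may assume that $v^0$ is $(R,m)$-graded, with $R$ and $m$ as in lemma 5.

\medskip\noindent\textbf{Part 1: decomposition of the target.} Fix an integer $p>\max(10r,d+3)$. Let $j_0$ be the least index with $2^{-j_0}\le h_*(p)$. Extend $f$ to $\R^d$ with $H^r$ norm at most $2$. For $j_0\le j<J$, let $u_j$ be the part of $f$ with frequencies $c_0\rho_{j+1}<|\xi|_\infty\le c_0\rho_j$. Let $u_J$ be the part with $|\xi|_\infty\le c_0\rho_J$. Then
\[
\Big\|f-\sum_ju_j\Big\|_{L^2}\le CR^{-r},\qquad
\|u_j\|_{L^2}\le C2^{5jr}R^{-r}\ \ (j<J),\qquad \|u_J\|_{L^2}\le C .
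\]
Since $p>10r$ and $2^{-J}\le2R^{-1/10}$, we obtain
\begin{equation}\label{sum}
\sum_j2^{-jp}\|u_j\|_{L^2}\le CR^{-r}.
\end{equation}
The second bound of \eqref{W} gives $\sum_jW_{\rho_j}(u_j)\le CR^{-r_0}$, where $r_0=\frac12\min(d/2,r-1/2)>0$.

\medskip\noindent\textbf{Part 2: stable approximation.} Let $|v-v^0|\le c_1\sqrt m$. Proposition 1 applies at every level $j_0\le j\le J$, because $2^{-j}\sqrt{4^jm}=\sqrt m$. Take $q=2r$ and $d\nu=e\,dx$. By \eqref{bessel} and the first bound of \eqref{W}, the middle term of \eqref{one} contributes at most $C2^{-jp}\|u_j\|_{L^2}\|e\|$. The last term contributes at most $CW_{\rho_j}(u_j)R^{-r}\|e\|$. Summing over $j$ and using \eqref{sum}, we obtain, in $L^2(\Omega)$,
\[
|\langle e,f\rangle|\le CR^{-r_0}\Big(\sum_i\langle e,\sigma(v_i\cdot\tx)\rangle^2\Big)^{1/2}+CR^{-r}\|e\| .
\]
By lemma 2 and the bound on the density of $\mu$, there is $a^*$ with
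\[
|a^*|\le CR^{-r_0},\qquad L(a^*,v)\le CR^{-2r}.
\]

\medskip\noindent\textbf{Part 3: training.} Take $\alpha=1/\log N$ in case I and $\alpha=1$ in case II. For large $N$, both cases satisfy
\[
C_1\alpha\sqrt{\log N}\le c_1\sqrt m,\qquad CR^{-r_0}\le\alpha/\sqrt{\log N},\qquad \Lambda\le CN^3 .
\]
Theorem 2, with $L_*=0$ and $\delta=CR^{-r}$, completes the proof.
\end{proof}

\begin{rmk}
Case I includes zero output weights. Case II includes the common choice of output weights uniform in $[-N^{-1/2},N^{-1/2}]$. Slopes of order $N^{1/d}$ with spread-out knots were proposed on heuristic grounds by Nguyen and Widrow (1990). Only the number of steps depends on $r$, so the best iterate of a sufficiently long run has the optimal order without knowledge of $r$.
\end{rmk}

The converse follows from the argument of DeVore, Howard and Micchelli (1989), since training is a continuous function of the target.

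\begin{thm}[Lower bound]
Let $\mu$ be Lebesgue measure on $\Omega$. For any initialization, learning rate and number of steps $T$ that do not depend on $f$, the left inequality of \eqref{main} holds.
\end{thm}
\begin{proof}
Take a space of real trigonometric polynomials of dimension $N(d+2)+1$ and degree at most $CN^{1/d}$. Its $L^2$ sphere of radius $cN^{-r/d}$ lies in the unit ball of $H^r(\Omega)$. The map $f\mapsto\theta^T\in\R^{N(d+2)}$ is continuous on this sphere. By the Borsuk--Ulam theorem, some $f$ and $-f$ have the same training solution. Its distance from one of them is at least $cN^{-r/d}$.
\end{proof}

Steep units are also necessary, however the network is obtained, unless the output weights are superpolynomially large.

\begin{prp}
Let $\sigma$ be logistic or tanh, let $S\ge1$, and fix $q$ and $C$. Suppose that every $f$ in the unit ball of $H^r(\Omega)$ is within $L^2$ distance $CN^{-r/d}$ of a network with $\max_i|w_i|\le S$ and $\sum_i|a_i|\le N^q$. Then $S\ge cN^{1/d}/\log N$.
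\end{prp}
\begin{proof}
The function $\sigma$ is bounded and analytic in a strip around $\R$. By Bernstein's approximation theorem, for $|w|\le S$ and every $b$,
\begin{equation}\label{poly}
\inf_{\deg\varphi\le K}\ \sup_{x\in\Omega}|\sigma(w\cdot x+b)-\varphi(x)|\le CS\exp(-cK/S).
\end{equation}
So the unit ball lies within $O(N^{-r/d})$ of a linear space of dimension $\Delta\le C(S\log N)^d$. The unit ball also contains a trigonometric polynomial of $L^2$ norm $c\Delta^{-r/d}$ orthogonal to that space. Hence $\Delta\ge cN$.
\end{proof}

\section{Training Solutions on General Data}
\subsection{Arbitrary Input Distributions}
The plain uniform initialization, enlarged by a single factor, comes arbitrarily close to the optimal exponent. It does so for every input distribution, including every finite data set.

\begin{thm}[Uniform initialization]
Let $r>1/2$, $0<\gamma<1/d$ and $R=N^\gamma$. Draw the hidden weights and biases independently and uniformly from $[-R,R]$, and let $|a^0|\le1$. There is $T\le C\Lambda R^{2r}$ such that, with probability at least $1-1/N$,
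\[
\|F_{\theta^T}-f\|_{L^2(\mu)}\le CN^{-\gamma r}
\]
for every probability measure $\mu$ on $\Omega$ and every target with $\|f\|_{C^r(\Omega)}\le1$.
\end{thm}
\begin{proof}
Put
\[
\beta=\frac{1-\gamma d}{d+5},\qquad \rho=\frac R{d+2},\qquad h=N^{-\beta},\qquad m=\lceil N^{3\beta}\rceil .
\]
The image of a cell with sides in $[h/4,h/2]$ contains on average at least $cN\rho^{-d}h^{d+1}\ge cN^{4\beta}$ units. As in lemma 5, $v^0$ is $(\rho,h,m)$-dense with probability at least $1-1/N$. Proposition 1 then applies whenever $|v-v^0|\le c_1N^{\beta/2}$.

Extend $f$ to a function on $\R^d$ with bounded $C^r$ norm and support in a fixed cube. Its $H^{r'}$ norm is bounded for any fixed $r'\in(1/2,r)$. A smooth frequency cutoff gives $u$ with spectrum in $[-c_0\rho,c_0\rho]^d$ and $\sup|f-u|\le CR^{-r}$. By \eqref{W}, $W_\rho(u)\le CR^{-c}$.

Choose $p\ge d+3$ so large that $h^p\rho^{d/2}\le R^{-r}$. Apply \eqref{one} and \eqref{tv} with $q=r$ and $d\nu=e\,d\mu$, noting that $\|\nu\|\le\|e\|_{L^2(\mu)}$. Lemma 2 gives, for every $v$ with $|v-v^0|\le c_1N^{\beta/2}$, a vector $a^*$ such that
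\begin{equation}\label{uniform}
|a^*|\le CR^{-c},\qquad \|F_{(a^*,v)}-f\|_{L^2(\mu)}\le CR^{-r}.
\end{equation}
Now apply theorem 2 with $\alpha=1$, $L_*=0$ and $\delta=CR^{-r}$.
\end{proof}

\subsection{Noisy Samples}
Let $(X_j,Y_j)$, $1\le j\le M$, be independent and identically distributed. Assume that $|Y_j|\le1$ and that the regression function $f(x)=\mathbb{E}[Y_j\mid X_j=x]$ satisfies $\|f\|_{C^r(\Omega)}\le1$. The law $\mu_0$ of $X_j$ on $\Omega$ is arbitrary. Write $[F]$ for $F$ truncated to $[-1,1]$.

\begin{thm}[Generalization]
Let $\sigma$ be logistic or tanh, $r>1/2$, $0<\gamma<1/d$, and $N=\lceil M^{1/(\gamma(2r+d))}\rceil$. Initialize as in theorem 6, and run \eqref{gd} on the empirical loss. There is $T\le CNM$ such that, with probability tending to one as $M\to\infty$,
\[
\|[F_{\theta^T}]-f\|_{L^2(\mu_0)}^2\le C\delta_M^2,\qquad \delta_M^2=M^{-2r/(2r+d)}(\log M)^{d+1}.
\]
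\end{thm}
\begin{proof}
Here $R=N^\gamma$ is comparable to $M^{1/(2r+d)}$. Write $\|\cdot\|_M$ and $\langle\cdot,\cdot\rangle_M$ for the empirical norm and inner product. Consider the networks with $|v-v^0|\le R$ and $\sum_i|a_i|\le N$. For large $N$ they include all the networks that occur in conditions (a) and (b) of theorem 2 with $\alpha=1$. By \eqref{poly}, each is uniformly within $1/M$ of a fixed polynomial space $\mathcal P$ of dimension $\Delta\le C(R\log M)^d$.

Let $z=(Y_j-f(X_j))_j$ be the noise vector. Let $\Pi$ be the empirical orthogonal projection onto $\mathcal P$, and put $z^\perp=z-\Pi z$. Then $\|z^\perp\|_M\le2$ and $\mathbb{E}\|\Pi z\|_M^2\le\Delta/M$. So $\|\Pi z\|_M\le C\delta_M$ with probability at least $1-1/\log M$.

With $y'=f+\Pi z$, the empirical loss is
\[
L(\theta)=\tfrac12\|F_\theta-y'\|_M^2-\langle F_\theta,z^\perp\rangle_M+A,
\]
where $A$ does not depend on $\theta$. For the networks under consideration, $|\langle F_\theta,z^\perp\rangle_M|\le2/M$. Put $L_*=A-2/M$. Then
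\[
\tfrac12\|F_\theta-y'\|_M^2\le L(\theta)-L_*\le\tfrac12\|F_\theta-y'\|_M^2+4/M .
\]
The left inequality gives condition (a) of theorem 2. The right inequality, together with \eqref{uniform} for the empirical measure, gives condition (b) with $\delta=C\delta_M$. We conclude that $\|F_{\theta^T}-f\|_M\le C\delta_M$, and that $F_{\theta^T}$ is uniformly within $1/M$ of some $\varphi\in\mathcal P$.

Finally we use the standard comparison of norms for truncated linear spaces (Gy\"orfi et al., 2002, theorem 11.2 with theorems 9.4 and 9.5). It states that, with probability at least $1-1/M$, every $\varphi\in\mathcal P$ satisfies
\[
\|[\varphi]-f\|_{L^2(\mu_0)}\le2\|[\varphi]-f\|_M+C\sqrt{\Delta\log M/M}.
\]
Truncation is $1$-Lipschitz and fixes $f$, so the result follows.
\end{proof}

\begin{rmk}
The minimax rate is $M^{-2r/(2r+d)}$ (Stone, 1982). As $\gamma$ approaches $1/d$, the exponent of the width approaches $d/(2r+d)$, so the network can have far fewer parameters than there are samples.
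\end{rmk}

\section{Summary for Black Box}
In the regimes above, a training solution is explained by three principles.
\begin{itemize}
\item[I.] \textbf{Short path.} The accumulated loss and the length of the path bound each other. As long as the current hidden layer can represent the target with small output weights, the loss falls nearly as $1/t$, while the distance travelled grows only logarithmically.
\item[II.] \textbf{Local approximation.} Units with bounded slopes learn polynomials to accuracy $\exp(-N^c)$. With polynomially bounded output weights, they cannot give the optimal order for targets of finite smoothness.
\item[III.] \textbf{Global approximation.} Units with slope $\rho$ and densely placed knots represent the frequencies up to order $\rho$. This ability survives every movement that training can cause before the optimal error is reached.
\end{itemize}

\section{Discussion}
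Theorems 4 and 5 show that, on Sobolev balls, back-propagation loses nothing in order against any continuous method of choosing the same number of parameters.

The results have limits. The constants depend on $d$, and the statements are asymptotic in $N$. The hidden layer is trained, but the proofs show that it stays near its initial position, so they do not explain how training might discover low-dimensional structure. The condition $r>1/2$ is what makes the output weights in proposition 1 small, and rougher targets are not covered. Finally, the optimal order is proved for initializations that already contain steep units. Whether training creates enough such units from an initialization with bounded slopes remains open.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Andoni, A., Panigrahy, R., Valiant, G., and Zhang, L. (2014). Learning polynomials with neural networks. \emph{ICML}.
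\item Bi, R., and Deng, W. (2026). Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation. arXiv:2610.09338.
\item Braun, A., Kohler, M., Langer, S., and Walk, H. (2024). Convergence rates for shallow neural networks learned by gradient descent. \emph{Bernoulli}, 30.
\item Cand\`es, E. J. (1999). Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6.
\item Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS}.
\item Daniely, A. (2017). SGD learns the conjugate kernel class of the network. \emph{NeurIPS}.
\item DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63.
\item Fu, Z., and Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.
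\item Gentile, R., and Welper, G. (2024). Approximation results for gradient flow trained shallow neural networks in 1d. \emph{Constr. Approx.}, 60.
\item Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Huang, C. (2025). Understanding two-layer neural networks with smooth activation functions. arXiv:2507.14177.
\item Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}.
\item Ji, Z., and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}.
\item Kohler, M. (2025). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. Preprint.
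\item Li, J., Mao, T., and Xu, J. (2026). Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.
\item Maiorov, V., and Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.}, 13.
\item Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8.
\item Nguyen, D., and Widrow, B. (1990). Improving the learning speed of 2-layer neural networks by choosing initial values of the adaptive weights. \emph{IJCNN}.
\item Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.
\item Welper, G. (2024). Approximation and gradient descent training with neural networks. Preprint.
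\item Wendland, H., and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. \emph{Numer. Math.}, 101.
\item Yehudai, G., and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}.
\end{list}

\end{document}
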